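# Queues with renewal service resetting: a half-logarithmic tail barrier for exponential jobs on heavy-tailed servers

Claude

*Autonomous unpublished manuscript*

## Abstract

When all jobs have the same size, service resetting can turn a heavy-tailed service time into a light-tailed one. We determine how much of this benefit survives in the $S\&X$ queues of Bonomo, Yechiali and Reuveni (2023). There, a reset redraws the server slowdown $S$ but keeps the job size $X$, and resetting times are i.i.d. and independent of $X$. We treat the additive model, and the multiplicative model with $S\ge1$.

Let $X$ have a tail of exponential order, and let $S$ have a Pareto or log-normal tail. Consider a target tail $e^{-(1+o(1))H(t)}$, where $H$ satisfies a regularity condition and dominates $-\ln\Pr(S>t)$. We prove that some resetting law attains this tail if and only if
$$\limsup_{t\to\infty}\frac{H(H(t))}{\ln t}\le1 .$$
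The frontier is thus formed by functional square roots of the logarithm. No resetting law is best, and every law with a closed-form tail falls far short of the frontier. The same condition governs queue length and sojourn time in the M/G/1 queue, where the frontier can be reached with an arbitrarily small change in load. We also find the optimal tail index when both $X$ and $S$ have power-law tails and $\mathbf E[X]$ is finite by a tail index above one. Finally, in the additive model, we find the optimal tail exponent when resetting times may grow from one attempt to the next.

## 1 Introduction

Anyone who has watched a download stall knows the dilemma. The connection may be poor, in which case it pays to start again. Or the file may be large, in which case starting again only wastes the work done. Either mistake produces a long service time, and in a queue everyone behind pays for it.

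Each side of this dilemma has been studied separately. When attempts are statistically identical, resetting at fixed intervals minimizes the mean completion time (Luby et al., 1993; Pal & Reuveni, 2017) and gives an exponentially bounded tail (Alt et al., 1996; Eliazar & Reuveni, 2020). When every attempt needs the same random time, restarts only do harm, and they create heavy tails even from light-tailed jobs. Asmussen et al. (2008) and Jelenković and Tan (2013) computed these tails for a given law of the restart times. In their setting there is nothing to optimize, since it is best never to restart.

The $S\&X$ model (Gardner et al., 2017) contains both sides. Bonomo, Yechiali and Reuveni (2023) equipped it with i.i.d. resetting times, which we call a *timer*. They derived the service time transform for a general timer and gave conditions under which Poisson resetting lowers the mean. In examples with a fixed job size, they also showed that resetting thins the tail of the queue length. Other work on an unknown size or scale optimizes the mean (Kuśmierz & Toyoizumi, 2019; Anselmi & Walton, 2021; Evans & Ray, 2024). We know of no earlier determination of the best tail that a timer can achieve when both $S$ and $X$ are random.

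We answer this question for the additive model and for the multiplicative model with $S\ge1$. For job sizes of exponential order and Pareto or log-normal slowdown tails, the frontier is
$$\Pr(\text{service time}>t)=e^{-(1+o(1))h(t)},\qquad h(h(t))=\ln t .$$
Such a *half-logarithm* grows faster than every power of $\ln t$ and more slowly than every power of $t$. Its inverse is a half-exponential function, known from iteration theory (Kneser, 1950) and circuit complexity (Miltersen et al., 1999).

The composition arises because the timer is tested at two scales. To finish all but a fraction $e^{-y}$ of the jobs by time $t$, it must allow attempts of length about $y$ with probability at least about $1/t$. But then it also tolerates a slow server for a time $y$ with that probability. The tail exponent at time $y$ is therefore at most about $\ln t$.

Sec. 2 derives two general tail estimates. Sec. 3 turns them into the exact condition and draws its consequences. Sec. 4 carries the condition over to the M/G/1 queue. Sec. 5 treats power-law job sizes, and Sec. 6 treats growing timers. Conclusions are in Sec. 7, and three derivations are placed in the Appendix.

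For a random variable $Z$ we call $\Lambda_Z(t)=-\ln\Pr(Z>t)$ its *tail exponent*. We write $F\sim G$ for $F/G\to1$ and $F\gtrsim G$ for $\liminf F/G\ge1$, as the argument tends to infinity. The $k$-fold iterates of $\ln$ and $\exp$ are $\ln_k$ and $\exp_k$. Constants $C$ may depend on the laws of $X$, $S$ and the timer, and may change from line to line.

## 2 Service time tails in $S\&X$ queues with service resetting

A job has a size $X>0$ with unbounded support. Attempt $i$ needs time $f(X,S_i)$, where
$$f(x,s)=x+s\quad(S\ge0)\qquad\text{or}\qquad f(x,s)=xs\quad(S\ge1).$$
In the second model, any other positive lower bound on $S$ can be absorbed into $X$. In both models $f$ is nondecreasing in each argument, and
$$f(x,s)\ge x,\qquad f(x,s)\ge s\ \text{ for }x\ge1,\qquad f(x,s)\le(1+x)f(1,s).\tag{1}$$

The slowdowns $S_i$ are finite i.i.d. copies of $S$. The resetting times $R_i$ are i.i.d. copies of a timer $R$ with values in $(0,\infty]$. These variables and $X$ are mutually independent. Attempt $i$ lasts $Y_i=\min\{f(X,S_i),R_i\}$, and it succeeds if $f(X,S_i)<R_i$. If $N$ is the first successful attempt, the total service time is
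$$U=Y_1+\dots+Y_N ,$$
with $U=\infty$ if no attempt succeeds. The success probability $p(x)=\Pr(f(x,S)<R)$ is nonincreasing in $x$.

### 2.1 A constraint on every timer

A timer that is often long exposes the job to a slow server. If $X\ge1$, $S_1>x$ and $R_1>x$, then $U\ge Y_1>x$. Hence
$$\Lambda_U(x)\le\Lambda_R(x)+\Lambda_S(x)+C.\tag{2}$$

A timer that is rarely long starves large jobs. This is the mechanism studied by Asmussen et al. (2008) and Jelenković and Tan (2013). We need a version that assumes nothing about $R$.

Choose $d\in(0,1]$ with $\Pr(R\le d)\le1/4$. For $t\ge1$ let $n=\lceil2t/d\rceil\le3t/d$. By Markov's inequality, with probability at least $1/2$ more than half of $R_1,\dots,R_n$ exceed $d$, and their sum then exceeds $t$.

Now suppose that $\Pr(R>x)\le d/(12t)$, which is at most $1/(4n)$. With probability at least $1/4$, the sum exceeds $t$ and all its terms are at most $x$. If also $X>x$, all $n$ attempts are reset and $U>t$. Thus
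$$\Lambda_R(x)\ge\ln t+\ln(12/d)\quad\Longrightarrow\quad\Lambda_U(t)\le\Lambda_X(x)+\ln4.\tag{3}$$

Eliminating the timer between Eqs. (2) and (3) gives, for all $x,t\ge1$,
$$\Lambda_U(t)>\Lambda_X(x)+\ln4\quad\Longrightarrow\quad\Lambda_U(x)\le\Lambda_S(x)+\ln t+C.\tag{4}$$

Eq. (4) also holds for controllers with finite memory. Such a controller starts each job in a fixed state. In state $j$ it draws a resetting time and a next state from a law that depends only on $j$. Keep only the states that can be reached through finite resetting times, and let $\Lambda_R$ be the minimum of their tail exponents. The proof of Eq. (3) used only marginal bounds on the $R_i$, so it is unchanged. Each state is reached with positive probability through resetting times below some $M\ge1$, and on $\{X>M\}$ all those attempts are reset. This gives Eq. (2).

### 2.2 A guarantee for a given timer

Suppose that $m=\mathbf E[R]<\infty$. For $z>0$, $y\ge1$ and any $x$ with $p(x)>0$, we have (Appendix 8.1)
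$$\Pr\!\Big(U>\frac{4my}{p(x)}+yz\Big)\le\Pr(X>x)+2e^{-y}+\Pr(R>z)\,\mathbf E\!\left[\frac{\mathbf 1\{f(X,S)>z\}}{p(X)}\right].\tag{5}$$
The three terms account for a large job, an unlucky sequence of attempts, and a single long attempt. To apply the bound, fix $s_0$ with $\Pr(S\le s_0)\ge1/2$, so that
$$p(x)\ge\tfrac12\Pr\big(R>f(x,s_0)\big).\tag{6}$$

## 3 Job sizes with exponential tails

In Secs. 3 and 4 we assume that there are constants $0<\mu_1\le\mu_2$ with
$$\mu_1x\le\Lambda_X(x)\le\mu_2x\qquad\text{for large }x.\tag{7}$$
This covers exponential job sizes, as well as the Gamma and Inverse Gaussian sizes used by Bonomo et al. (2023).

Call a function $H$ *regular* if it is continuous and strictly increasing for large $t$, and
$$\ln t=o(H(t)),\qquad H(t)=o(t),\qquad H\big(t/H(t)\big)\sim H(t).\tag{8}$$
The last requirement is taken from Jelenković and Tan (2013). By monotonicity it implies $H(ct)\sim H(t)$ and $H(ct/H(t))\sim H(t)$ for every $c>0$. Positive multiples of regular functions are therefore regular.

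### 3.1 The attainable tails

**Necessity.** Let $H_1,H_2$ be regular, with $\Lambda_S=o(H_1)$. Suppose that a timer gives both $\Lambda_U\gtrsim H_1$ and $\Lambda_U\gtrsim H_2$. Take $x=H_2(t)/(2\mu_2)$. For large $t$ the premise of Eq. (4) holds, so $(1-o(1))H_1(x)\le\ln t+C$. Since $H_1(x)\sim H_1(H_2(t))$, we obtain
$$\limsup_{t\to\infty}\frac{H_1(H_2(t))}{\ln t}\le1.\tag{9}$$
With $H_1=H_2=H$ this reads
$$\boxed{\ \limsup_{t\to\infty}\frac{H(H(t))}{\ln t}\le1.\ }\tag{10}$$

**Sufficiency.** Let $H$ be regular and satisfy Eq. (10). Choose $K\ge1$ with $f(y/\mu_1,s_0)\le Ky$ for all $y\ge1$. Substituting $t=H^{-1}(u/K)$ in Eq. (10) shows that $\ln H^{-1}(u/K)\gtrsim H(u)$. As $\ln u=o(H(u))$, there is a continuous function $\delta(u)\downarrow0$ such that, for large $u$,
$$g(u):=(1-\delta(u))H(u)\le\ln H^{-1}(u/K)-2\ln u.\tag{11}$$
The function $g$ is eventually increasing. Take any timer for which, with some $c_0>0$,
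$$\Pr(R>u)=c_0e^{-g(u)}\qquad\text{for large }u.\tag{12}$$
Its mean $m$ is finite. Eq. (6) gives $p(x)\ge e^{-o(x)}$, so $\mathbf E[1/p(X)]<\infty$ by Eq. (7).

Apply Eq. (5) with $y=H(t)$, $x=y/\mu_1$ and $z=t/(2y)$. By Eqs. (6) and (11),
$$p(x)\ge\tfrac12c_0e^{-g(Ky)}\ge\frac{c_0y^2}{2t}.$$
Hence $4my/p(x)+yz\le t$ for large $t$, and
$$\Pr(U>t)\le3e^{-H(t)}+Ce^{-g(t/(2H(t)))}=e^{-(1+o(1))H(t)}.$$
Thus $\Lambda_U\gtrsim H$, whatever the tail of $S$. If $\Lambda_S=o(H)$, Eq. (2) gives the opposite bound, so $\Lambda_U\sim H$. We have proved the following.

**Theorem 1.** *In either model of Sec. 2, assume Eq. (7). Let $H$ be regular, with $\Lambda_S=o(H)$. If Eq. (10) holds, some timer gives $\Lambda_U\sim H$. If Eq. (10) fails, no timer, and no controller with finite memory, gives $\Lambda_U\gtrsim H$.*

The condition contains no parameter of $X$ or $S$, and it is the same in both models.

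### 3.2 Half-logarithmic resetting

Functions on the boundary of Eq. (10) come from the classical Abel equation. Let $\Phi$ be an increasing piecewise linear bijection of $[0,1]$, and extend it by $\Phi(t)=1+\Phi(\ln t)$ for $t\ge1$. Define
$$h(t)=\Phi^{-1}\big(\Phi(t)-\tfrac12\big),\qquad t\ge\Phi^{-1}(\tfrac12).$$
Then $h(h(t))=\ln t$ for $t\ge1$, and $h(e^t)=e^{h(t)}$. Appendix 8.2 shows that $h$ is regular and that, for integers $r,s\ge0$,
$$\ln_rF(t)\sim\ln_st\quad\Longrightarrow\quad\Phi(F(t))=\Phi(t)+r-s+o(1).\tag{13}$$
So powers of $t$ shift $\Phi$ by $o(1)$, and powers of $\ln t$ shift it by $-1+o(1)$. For every $k>0$ it follows that
$$(\ln t)^k<h(t)<t^{1/k}\qquad\text{for large }t.\tag{14}$$

Now assume a heavy-tailed slowdown, in the sense that
$$\Lambda_S(t)\le(\ln t)^k\quad\text{for some }k\text{ and all large }t.\tag{15}$$
Pareto and log-normal tails qualify. By Theorem 1 the exponent $h$ is attained, while $\Lambda_U\gtrsim(1+\varepsilon)h$ is impossible for every $\varepsilon>0$.

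Different choices of $\Phi$ give half-logarithms that cannot be attained together. Choose $\Phi_1,\Phi_2$ with $\Phi_1^{-1}(\frac12)<\Phi_2^{-1}(\frac12)$. Then $h_1(1)<h_2(1)$, so $c:=h_1(h_2(1))>0$. At $t_k=\exp_k(1)$,
$$\frac{h_1(h_2(t_k))}{\ln t_k}=\frac{\exp_k(c)}{\exp_k(0)}\longrightarrow\infty .$$
By Eq. (9), no timer satisfies both $\Lambda_U\gtrsim\varepsilon h_1$ and $\Lambda_U\gtrsim\varepsilon h_2$, however small $\varepsilon>0$ is.

**Corollary 2.** *Assume Eqs. (7) and (15). For each $h$ constructed above, some timer gives $\Lambda_U\sim h$, and every timer has $\liminf\Lambda_U/h\le1$. Moreover, every timer has $\liminf\Lambda_U/h_i=0$ for at least one of $i=1,2$. Hence no timer has an optimal tail exponent, even up to a constant factor.*

In particular, no timer guarantees $\Pr(U>t)\le\exp(-t^{\varepsilon})$ for all large $t$, for any $\varepsilon>0$.

The half-logarithm also separates the servers whose tail exponent a timer can improve upon from those where it cannot. If $\Lambda_S=o(h)$, Theorem 1 gives a timer with $\Lambda_U/\Lambda_S\to\infty$. Suppose instead that $S$ is unbounded with $\Lambda_S/h\to\infty$, as for a Weibull slowdown, and that $\Lambda_U\gtrsim\Lambda_S$. Taking $x=h(t)$ in Eq. (4) gives $\Lambda_U(x)\le\Lambda_S(x)+h(x)+C$ for large $x$. Then $\Lambda_U\sim\Lambda_S$, and nothing is gained at leading order.

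### 3.3 Poisson, sharp and other closed-form resetting

Call a timer *elementary* if it is bounded, or is infinite with positive probability, or satisfies $\ln_r\Lambda_R(t)\sim\ln_st$ for some integers $r,s\ge0$. Sharp, Poisson, Gamma, Weibull, Pareto and log-normal timers are all elementary. More generally, Hardy (1912) showed that a relation of this form holds for every function that tends to infinity and is built from $t$ and real constants by finitely many arithmetic operations, exponentials and logarithms.

Let $x=\Phi^{-1}(\Phi(t)-\frac34)$. By Eq. (13), $(\ln t)^k<x<h(t)^{1/k}$ for every $k>0$ and large $t$. There are two cases.

- If $R$ is bounded or $r\ge s$, then $\Lambda_R(x)\ge(\ln t)^2$ for large $t$. Eq. (3) gives $\Lambda_U(t)\le\mu_2x+\ln4$.
- If $\Pr(R=\infty)>0$ or $r<s$, then $\Lambda_R(t)\le x$ for large $t$. Eqs. (2) and (15) give $\Lambda_U(t)\le2x+C$.

**Corollary 3.** *Assume Eqs. (7) and (15). For every elementary timer and every $\varepsilon>0$, we have $\Lambda_U(t)\le h(t)^{\varepsilon}$ for large $t$.*

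One half-logarithmic timer therefore eventually beats every elementary timer, by more than any power in the exponent.

## 4 Queue length tails of $S\&X$-M/G/1 queues with service resetting

Consider a first-come-first-served queue with Poisson arrivals of rate $\lambda$. Call a timer *stable* if $\rho=\lambda\mathbf E[U]<1$. Let $W$ be the stationary sojourn time and $L$ the stationary number of jobs in the system.

We first check that a good tail is compatible with a good mean. Let $R^0$ be any timer, with service time $U^0$, and let $R^*$ satisfy Eq. (12). Define a new timer that equals $R^*$ with probability $\varepsilon$ and $\min(R^0,M)$ otherwise. It again satisfies Eq. (12). Its service time obeys (Appendix 8.3)
$$\lim_{\varepsilon\to0}\lim_{M\to\infty}\mathbf E[U^k]=\mathbf E[(U^0)^k],\qquad k=1,2,\tag{16}$$
whenever the right-hand side is finite. The load depends only on the first moment, and the mean queue length only on the first two.

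Next we transfer the tail from $U$ to $W$ and $L$. The Pollaczek–Khinchine formulas (Kleinrock, 1975) state that
$$W\overset d=U+\sum_{i=1}^{G}U_i^e,\qquad\Pr(G\ge k)=\rho^k,\qquad\Pr(U_i^e>t)=\frac1{\mathbf E[U]}\int_t^\infty\Pr(U>u)\,du,$$
with all variables on the right independent. They also state that $L$ is mixed Poisson with random mean $\lambda W$. Poisson concentration then gives, for large $t$,
$$\tfrac12\Pr\big(W>2t/\lambda\big)\le\Pr(L>t)\le\Pr\big(W>t/(2\lambda)\big)+e^{-t/6}.\tag{17}$$

Suppose that $\Lambda_U\gtrsim H$ with $H$ regular. For small $\eta>0$,
$$\int_t^\infty e^{-(1-\eta)H(u)}du\le e^{-(1-2\eta)H(t)}\int_t^\infty e^{-\eta H(u)}du .$$
The last integral converges by Eq. (8), so $\Lambda_{U^e}\gtrsim H$. With $k=\lceil H(t)/\ln(1/\rho)\rceil$, regularity gives
$$\Pr(W>t)\le\rho^k+\Pr(U>t/k)+k\Pr(U^e>t/k)\le e^{-(1-o(1))H(t)} .$$
In the other direction, $\Lambda_W\le\Lambda_U$. Together with Eq. (17), this shows that the relations $\Lambda_U\gtrsim H$, $\Lambda_W\gtrsim H$ and $\Lambda_L\gtrsim H$ are equivalent. It also shows that $\Lambda_U\sim H$ implies $\Lambda_W\sim\Lambda_L\sim H$.

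**Theorem 4.** *Under the assumptions of Theorem 1, suppose that a stable timer $R^0$ exists.*

1. *If Eq. (10) holds, some stable timer gives $\Lambda_L\sim\Lambda_W\sim H$. Its load can be made arbitrarily close to that of $R^0$. So can its mean queue length, if that of $R^0$ is finite.*
2. *If Eq. (10) fails, no stable timer gives $\Lambda_L\gtrsim H$ or $\Lambda_W\gtrsim H$.*

## 5 Job sizes with power-law tails

Now let $\Lambda_X(x)\sim\alpha\ln x$ with $\alpha>1$, and $\Lambda_S(s)\sim\beta\ln s$ with $\beta>0$. Define the tail index $\iota=\liminf\Lambda_U(t)/\ln t$. Moments of $U$ of order below $\iota$ are finite, and those of higher order are infinite. Without resetting, $\iota=\min(\alpha,\beta)$.

Suppose that $\iota>k>0$. Taking $x=t^\theta$ in Eq. (4), with $0<\theta<k/\alpha$, gives $k\theta\le\beta\theta+1$. Letting $\theta\uparrow k/\alpha$ gives $k(k-\beta)\le\alpha$. Since also $U\ge X$,
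$$\iota\le\min(\alpha,\gamma),\qquad\gamma=\frac{\beta+\sqrt{\beta^2+4\alpha}}2 .\tag{18}$$

For the converse, take $\Pr(R>z)=z^{-a}$ for $z\ge1$, where $1<a<\alpha$. By Eq. (6), $1/p(x)\le C(1+x)^a$. Apply Eq. (5) with $y=(\ln t)^2$, $x=(t/y^2)^{1/a}$ and $z=t/(2y)$. The threshold on its left is at most $t$ for large $t$, and $\Pr(X>x)=t^{-\alpha/a+o(1)}$. For $0<b<\min(\beta,\alpha-a)$, Eq. (1) and Markov's inequality bound its last term by
$$Cz^{-a-b}\,\mathbf E[(1+S)^b]\,\mathbf E[(1+X)^{a+b}]=O(z^{-a-b}).$$
Hence $\iota\ge\min(\alpha/a,\ a+\beta)$.

If $\alpha>\beta+1$, then $1<\gamma<\alpha$, and the choice $a=\alpha/\gamma$ makes both terms equal to $\gamma$. If $\alpha\le\beta+1$, the bound tends to $\alpha$ as $a\downarrow1$.

**Theorem 5.** *In either model of Sec. 2, let $\Lambda_X\sim\alpha\ln x$ and $\Lambda_S\sim\beta\ln s$, with $\alpha>1$ and $\beta>0$. The supremum of the tail index over all timers is $\min(\alpha,\gamma)$. A Pareto timer attains it when $\alpha>\beta+1$.*

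Thus some timer makes $\mathbf E[L]$ finite at small arrival rates if $\alpha>\max(2,4-2\beta)$, and none does if the inequality is reversed. For $\alpha=5/2$ and $\beta=1/2$, the job size has finite variance, yet every stable timer gives an infinite mean queue length.

## 6 Additive $S\&X$ queues with growing timers

The barrier of Sec. 3 disappears if the server counts the resets of each job. Consider the additive model with
$$\Lambda_X(x)\sim\mu x,\qquad\Lambda_S(s)\sim\kappa(s):=\beta(\ln s)^\nu,\qquad\mu,\beta,\nu>0.\tag{19}$$
Allow any sequence of resetting times that is independent of $X$ and of the slowdowns. Put $y=\sqrt{2\mu t\,\kappa(\sqrt t)}$ and $w=y/\mu$, and note that $\kappa(w)\sim\kappa(\sqrt t)$.

**The limit on every schedule.** We average over job sizes, in the spirit of the allocation of search effort by Koopman (1957). Fix a deterministic schedule, and let $u_i$ be the length of the part of $[0,t]$ that it allots to attempt $i$. Then $\sum_i u_i\le t$. If $X>x$ and $x+S_i>u_i$ for all $i$, then $U>t$. Hence, for every $x>0$,
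$$\Lambda_U(t)\le\Lambda_X(x)+\sum_i\Lambda_S(u_i-x),$$
where $\Lambda_S$ vanishes at negative arguments. Since $\kappa(u)/u$ is eventually decreasing,
$$\int_0^w\Lambda_S(u_i-x)\,dx\le\min(u_i,w)\,\Lambda_S(u_i)\le(1+o(1))\,\kappa(w)\,u_i ,$$
uniformly in $u_i$. Averaging over $x\in(0,w)$ gives
$$\Lambda_U(t)\le(1+o(1))\Big(\frac{\mu w}2+\frac{\kappa(w)t}{w}\Big)=(1+o(1))\,y .$$
The error term does not depend on the schedule, so the bound extends to random schedules by conditioning.

**A matching schedule.** Take $R_i=1+i\kappa(i)/\mu$, and let $n$ be the largest index with $R_1+\dots+R_n\le t$. Then $t\sim n^2\kappa(n)/(2\mu)$, so $n\kappa(n)\sim y$. The event $U>t$ requires the first $n$ attempts to fail.

Fix $\varepsilon>0$ with $1/\varepsilon$ an integer, and split $(0,w]$ into intervals $I_j=((j-1)\varepsilon w,\,j\varepsilon w]$. We have $\Pr(X\in I_j)\le e^{-(j-1)\varepsilon y+o(y)}$. On this event, for large $t$, every attempt with $(j+2)\varepsilon n\le i\le n$ has $R_i\ge X+\varepsilon w$. There are at least $(1-(j+2)\varepsilon)n$ such attempts. Given $X$, they fail independently, each with probability at most $\Pr(S\ge\varepsilon w)=e^{-(1+o(1))\kappa(n)}$. Therefore
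$$\Pr(U>t,\ X\in I_j)\le e^{-(1-3\varepsilon-o(1))y}.$$
Finally, $\Pr(X>w)=e^{-(1+o(1))y}$. Summing over $j$ and letting $\varepsilon\to0$ gives $\Lambda_U\gtrsim y$.

**Theorem 6.** *In the additive model under Eq. (19), the schedule $R_i=1+i\kappa(i)/\mu$ gives*
$$\Lambda_U(t)\sim\sqrt{2\mu t\,\Lambda_S(\sqrt t)} .$$
*For every schedule independent of $X$ and the slowdowns, $\Lambda_U(t)$ is at most $1+o(1)$ times this quantity.*

### 6.1 Log-normal slowdown example

Let $S$ be log-normal with shape $\sigma=0.99$, the value used for web pages by Bonomo et al. (2023). In the additive model, let $X$ be exponential with mean $1/\mu=\mathbf E[S]/5$. Their criterion is $(\mathbf E[X]+\mathbf E[S])^2+\operatorname{Var}(X)<\operatorname{Var}(S)$. Here it reads $1.48<e^{\sigma^2}-1\approx1.66$, so slow Poisson resetting lowers the mean. The tails are as follows, with the first two rows obtained from Eq. (3).

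| Policy | Tail exponent $\Lambda_U(t)$ |
|---|---|
| Sharp resetting | bounded (some jobs never finish) |
| Poisson resetting, any positive rate | $O(\ln t)$ |
| No resetting | $\sim(\ln t)^2/(2\sigma^2)$ |
| Any elementary timer | at most $h(t)^{o(1)}$ |
| Half-logarithmic timer | $\sim h(t)$ |
| Optimal growing timers | $\sim\sqrt{\mu t}\,\ln t/(2\sigma)$ |

In this example Poisson resetting improves the mean but gives a heavier tail than no resetting. By Eq. (16), a half-logarithmic timer can keep almost all of the gain in the mean while giving a lighter tail than no resetting.

## 7 Conclusions

For job sizes of exponential order and heavy-tailed slowdowns, Eq. (10) describes exactly which regular tail exponents of larger order than $\Lambda_S$ can be reached with i.i.d. resetting times. Its boundary is formed by half-logarithms, for the service time and for the M/G/1 queue alike. Finite memory does not move this boundary. In the additive model, an unbounded reset counter raises the exponent to $\sqrt t$ times a logarithmic factor.

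The results are asymptotic and make no claim about moderate $t$. They do not cover timers that observe the job size or the queue length.

The multiplicative results need $S$ bounded away from zero, which excludes the Inverse Gaussian and log-normal multiplicative examples of Bonomo et al. (2023). Some restriction of this kind is necessary. If $\Pr(S<u)\ge cu$ near zero, a sharp timer has $p(x)\ge c'/x$ for large $x$, and Eq. (5) gives an exponent of order at least $\sqrt t$. The intermediate lower tails of $S$ remain open.

## 8 Appendix

### 8.1 Derivation of Eq. (5)

Let $n=\lceil y/p(x)\rceil\le2y/p(x)$. Since $p$ is nonincreasing, $\Pr(N>n,\ X\le x)\le e^{-y}$.

Given $X$, the event $\{N\ge i\}$ is independent of attempt $i$, and $\sum_i\Pr(N\ge i\mid X)=1/p(X)$. Hence $\Pr(\max_{i\le N}Y_i>z)$ is at most the last term of Eq. (5).

If $N\le n$ and $\max_{i\le N}Y_i\le z$, then $U\le\Sigma:=\sum_{i\le n}\min(R_i,z)$. The inequality $e^v\le1+2v$ on $[0,1]$ gives $\mathbf E[e^{\Sigma/z}]\le e^{2nm/z}$. Thus $\Pr(\Sigma>2nm+yz)\le e^{-y}$. Adding these three bounds to $\Pr(X>x)$ proves Eq. (5).

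### 8.2 Derivation of Eq. (13) and regularity of $h$

Away from a discrete set, $\Phi'(t)=\Phi'(\ln t)/t$ for $t>1$. So $\Phi$ is Lipschitz on $[0,\infty)$. If $\ln_rF\sim\ln_st$, then $\ln_{r+1}F-\ln_{s+1}t\to0$. Applying $\Phi$ gives Eq. (13), and hence Eq. (14). The first two requirements of Eq. (8) follow.

For the third, let $t_*=\Phi^{-1}(\frac12)$. The function $h$ is continuous and piecewise $C^1$, with bounded derivative on $[t_*,e^{t_*}]$. Since $h(t)<t$,
$$h'(e^t)=e^{h(t)-t}h'(t)\le h'(t).$$
Thus $h'\le C$ throughout. The same identity then gives $h'(u)\le Ch(u)/u$ for large $u$. With $u=\ln t$ we have $\ln h(t)=h(u)$, and so
$$0\le\ln\frac{h(t)}{h(t/h(t))}=h(u)-h\big(u-h(u)\big)\le\frac{2Ch(u)^2}{u}\longrightarrow0$$
by Eq. (14).

### 8.3 Derivation of Eq. (16)

Fix $X=x$ and let $Y=\min\{f(x,S),R\}$. Conditioning on the first attempt gives the conditional moments of $U$,
$$v_1(x)=\frac{\mathbf E[Y]}{p(x)},\qquad v_2(x)=\frac{\mathbf E[Y^2]}{p(x)}+2\,\frac{\mathbf E[Y;\ \text{reset}]}{p(x)}\,\frac{\mathbf E[Y]}{p(x)} .$$
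Assume $\mathbf E[(U^0)^k]<\infty$. Then $p^0(X)>0$ almost surely. Also $\min\{f(1,S),R^0\}$ has a finite $k$-th moment, since it bounds the first attempt from below on $\{X\ge1\}$.

First fix $\varepsilon$. By Eq. (1), the mixed timer has $\mathbf E[Y^j]\le C(1+x)^j$ for $j\le k$, uniformly in $M$. Its success probability is at least $\varepsilon p^*(x)\ge\varepsilon e^{-o(x)}$. By Eq. (7), $v_k(X)$ therefore has an integrable bound that does not depend on $M$. As $M\to\infty$, dominated convergence gives the $k$-th moment for the untruncated mixture of $R^0$ and $R^*$.

For this mixture, each ratio $\mathbf E[Y^j]/p(x)$ is at most the sum of the corresponding ratios for $R^0$ and $R^*$. Using $v_1^2\le v_2$, we get $v_k\le C(v_k^0+v_k^*)$ uniformly in $\varepsilon$, and this bound is integrable. As $\varepsilon\to0$, $v_k(X)\to v_k^0(X)$ almost surely. Dominated convergence gives Eq. (16).
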